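\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\DeclareMathOperator{\E}{\mathbf{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\shrink}{Shrink}
\DeclareMathOperator*{\argmin}{argmin}

\title{Simultaneous SGD Trains One-Layer GANs\\ with Optimal Sample and Iteration Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

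\begin{document}
\maketitle

\begin{abstract}
We study the training of a Generative Adversarial Network (GAN) on samples $\phi(W_*z)$, where $z$ is a standard Gaussian vector, $\phi$ is known, and $W_*\in\R^{d\times d}$ is unknown. When $\phi$ can be inverted on a constant fraction $\alpha$ of the samples, Kontonis, Liu and Tzamos reach total variation distance $\eps$ by nested Stochastic Gradient Descent-Ascent (SGDA) with $\wt O(d^2/\eps^2)$ samples and $\wt O(d^4/\eps^6)$ gradient updates.

We show that the inner loop is unnecessary. With the same networks and loss, the last iterate of simultaneous projected SGDA reaches distance $\eps$ after $\poly(1/\alpha)\,d^2/\eps^2$ samples and single-sample updates, for every $W_*$. We also treat the ReLU activation, for which $\alpha$ can be $2^{-d}$. A Discriminator that inspects pairs of coordinates learns it with $O(d^2/\eps^2)$ samples and updates whenever the singular values of $W_*$ are bounded above and below. Finally, we prove matching lower bounds in $d$ and $\eps$, which hold for ReLU in particular.
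\end{abstract}

\section{Introduction}
\subsection{Background and Motivation}

A Generative Adversarial Network \cite{GPM14} fits a Generator distribution $\mathcal G$ to a target $\mathcal T$ by playing the game
\begin{equation}\label{eq:game}
\min_{\mathcal G}\max_{D}\ \E_{x\sim\mathcal T}\log D(x)+\E_{x\sim\mathcal G}\log(1-D(x))
\end{equation}
against a Discriminator $D$. In practice the two players take stochastic gradient steps at comparable frequencies. Proofs of global convergence often let the Discriminator solve its problem almost exactly before each move of the Generator, which multiplies the costs of the two problems.

Kontonis, Liu and Tzamos \cite{KLT20} analyzed \eqref{eq:game} in this way for one-layer Generators. Their main theorem has nearly optimal sample complexity $\wt O(d^2/\eps^2)$, but it spends $\wt O(d^4/\eps^6)$ gradient updates. They suggested that nesting is necessary, in view of the divergence results of \cite{GM18} for a Wasserstein game. Their theorem also needs the entire pre-activation vector to be recoverable from a constant fraction of the samples. For ReLU this means that all $d$ coordinates are positive, which has probability $2^{-d}$ when $W_*=I$.

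This leaves two questions. Can a GAN learn such networks in a single pass over an optimal number of samples? Can it do so when almost no sample is fully invertible? We answer both in the affirmative.

\subsection{Our Contribution}

\paragraph{Model.}
Let $\phi:\R^d\to\R^d$ be a known measurable map, and let $p(W,\phi)$ be the law of $\phi(Wz)$ for a standard Gaussian $z$. We receive independent samples from $p(W_*,\phi)$ and write $\Sigma_*=W_*W_*^T$. For $J\subseteq[d]$ and a Borel set $T\subseteq\R^J$, we say that $\phi$ is \emph{invertible on $(J,T)$} if we are given a measurable map that, on input $\phi(x)$, returns $x_J$ when $x_J\in T$ and reports failure otherwise.

\begin{definition}[Invertible networks]\label{def:inv}
The network $(W_*,\phi)$ is
\begin{itemize}
\item \emph{$\alpha$-partially invertible} if $\phi$ is invertible on some $([d],T)$ such that $T$ has mass at least $\alpha$ under $\N(0,\Sigma_*)$;
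\item \emph{$(\alpha,\kappa)$-pairwise invertible} if $d\ge2$, $\kappa^{-1}I\preceq\Sigma_*\preceq\kappa I$, and for every pair $J$ the map $\phi$ is invertible on some $(J,T_J)$ such that $T_J$ has mass at least $\alpha$ under $\N(0,I_2/\kappa)$.
\end{itemize}
\end{definition}

The first class is that of \cite{KLT20}, with invertibility spelled out in the form their Discriminator uses. The second contains ReLU networks, with $\alpha=1/4$ in every dimension. More generally, it contains every coordinatewise activation whose scalar function is invertible on a set of positive measure, with $\alpha$ independent of $d$. The bounds $\alpha$ and $\kappa$ are given to the algorithms.

\begin{theorem}\label{thm:main}
Let $(W_*,\phi)$ be $\alpha$-partially invertible, with $W_*$ arbitrary and possibly singular, and let $\eps\in(0,1)$. Simultaneous SGDA (Algorithm~\ref{alg:one}), with one real and one generated sample per update, uses
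\[
\poly(1/\alpha)\cdot d^2/\eps^2
\]
samples and gradient updates. With probability at least $99\%$, its output $\wh W$ satisfies $\dtv(p(\wh W,\phi),p(W_*,\phi))\le\eps$. With growing mini-batches, the same guarantee and the same bound on the total number of real and generated samples hold with only $\poly(1/\alpha)\log(2/\eps)$ updates.
\end{theorem}

Compared with \cite[Theorem 1]{KLT20}, the number of single-sample updates drops from $\wt O(d^4/\eps^6)$ to $O(d^2/\eps^2)$ and the logarithmic factors disappear from the sample complexity. Moreover, $\alpha$ need not be constant. The Generator, the class of Discriminators, the loss and the Generator's stochastic gradient are the ones analyzed in \cite{KLT20}. We reparametrize the Discriminator's bias and use different projection sets. Arbitrary $W_*$ is handled by the preconditioning step suggested there. Under their assumption that $\Sigma_*$ is close to $I$, this step can be skipped (Remark~\ref{rem:nopre}).

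\begin{theorem}\label{thm:pair}
Let $(W_*,\phi)$ be $(\alpha,\kappa)$-pairwise invertible and let $\eps\in(0,1)$. Simultaneous SGDA with a pairwise Discriminator (Algorithm~\ref{alg:two}) uses $\poly(\kappa/\alpha)\,d^2/\eps^2$ samples and single-sample updates. With probability at least $99\%$, its output $\wh W$ satisfies $\dtv(p(\wh W,\phi),p(W_*,\phi))\le\eps$. With growing mini-batches, the same guarantee and sample bound hold with $\poly(\kappa/\alpha)\log(2d/\eps)$ updates.
\end{theorem}

Here training starts from $W=I$ with no preconditioning, although $\|\Sigma_*-I\|_F$ may be of order $\sqrt d$. The Generator in Algorithm~\ref{alg:two} takes its gradient steps in the covariance $WW^T$.

The rate $d^2/\eps^2$ is known to be optimal for the identity activation. The next theorem shows that the same is true for other fixed activations.

\begin{theorem}\label{thm:lower}
For every $\alpha\in(0,1]$ there is $c_\alpha>0$ such that the following holds for $d\ge7$ and $\eps\le c_\alpha$. Suppose that either
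\begin{enumerate}
\item[(a)] $\phi$ is invertible on some $([d],T)$, or
\item[(b)] $\phi(x)=(q(x_1),\dots,q(x_d))$, where $q$ is invertible on some $T\subseteq\R$,
\end{enumerate}
and that $T$ has standard Gaussian mass at least $\alpha$. Any algorithm that learns $p(W_*,\phi)$ to total variation distance $\eps$ with probability $2/3$, for all $W_*$ with $\|\Sigma_*^{-1}-I\|_F\le\alpha/4$, needs at least $c_\alpha d^2/\eps^2$ samples.
\end{theorem}

So in $d$ and $\eps$ our sample bounds are optimal, and our iteration bounds are optimal among methods that read $O(1)$ real samples per update. The polynomials in $1/\alpha$ and $\kappa$ have large degree, and we make no claim that they are optimal.

\subsection{Related Work}

The closest work is \cite{KLT20}. We take from it the gated quadratic Discriminator and the use of anti-concentration to obtain curvature. We also take the observation that the Generator's expected gradient is a parameter error times a positive definite matrix. Lei, Lee, Dimakis and Daskalakis \cite{LLDD20} train one-layer Generators in a regularized Wasserstein GAN whose Discriminator is solved exactly at each step. Their finite-sample theorem concerns smooth activations that are odd up to a constant, and it uses $\wt O(d^5/\eps^2)$ samples for Frobenius error $\eps$. Local convergence of descent-ascent with unequal learning rates is studied in \cite{HRU17,FR21}. We know of no earlier improvement of the iteration bound of \cite{KLT20}.

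Estimators that are not adversarial are known for both kinds of model. Daskalakis, Gouleakis, Tzamos and Zampetakis \cite{DGTZ18} learn truncated Gaussians by maximum likelihood, after preconditioning with the empirical covariance. Karatapanis, Kontonis and Tzamos \cite{KKT25} make the cost polynomial in $1/\alpha$, with $O(d^2/\eps^2)$ samples for fixed $\alpha$. Our use of a sublevel set of the untruncated likelihood as the projection set follows their idea. Theorem~\ref{thm:main} shows that GAN training itself attains a guarantee of this form.

Wu, Dimakis and Sanghavi \cite{WDS19} learn ReLU Generators, also with nonnegative biases, by estimating $\Sigma_*$ entry by entry. They use $\wt O(d^2/\eps^2)$ samples times the squared condition number. The idea of looking at two coordinates at a time comes from their work; see also \cite{BDGW25}. They proved a lower bound of $\Omega(d/\eps^2)$ and conjectured $\Omega(d^2/\eps^2)$, which Theorem~\ref{thm:lower} confirms.

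Our optimization lemma belongs to the theory of coupled stochastic approximation. Rates of order $1/t$ were obtained by Shen and Chen \cite{SC22} for smooth best-response maps and by Doan \cite{Doan24} by adding averaging to the algorithm. Chandak \cite{Cha25} removed the smoothness assumption by using an averaged sequence in the analysis only. We use a device in the same spirit, adapted to Bregman projections and to vector fields that are only known to point towards their zero.

\section{Preliminaries and Notation}

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean or Frobenius norm and inner product, $\|\cdot\|_{\rm op}$ is the operator norm, and $\sym X=(X+X^T)/2$. The sigmoid is $\sigma(t)=1/(1+e^{-t})$. We write $\N_\Sigma$ for $\N(0,\Sigma)$ and $\rho_\Sigma$ for its density. Precision matrices are denoted $P=\Sigma^{-1}$ and $P_*=\Sigma_*^{-1}$. As in \cite{KLT20}, we count samples and gradient updates and treat projections as exact.

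Each proof has a parameter $\Lambda\ge2$. We write $a\lesssim b$ if $a\le\Lambda^{O(1)}b$ with an absolute exponent, and $a\asymp b$ if also $b\lesssim a$. This notation never hides the dimension. A matrix $\Sigma\succ0$ is \emph{regular} if $\|\Sigma-I\|\le\Lambda$ and $\|\Sigma^{-1}-I\|\le\Lambda$.

For positive definite $k\times k$ matrices define
\[
F(P)=\tfrac12(\tr P-k-\log\det P),\qquad B(V,P)=F(V)-F(P)-\langle\nabla F(P),V-P\rangle .
\]
The function $F$ is convex and nonnegative, $\nabla F(P)=\frac12(I-P^{-1})$, and
\begin{equation}\label{eq:B}
B(V,P)=\tfrac12\big(\langle V,P^{-1}\rangle-k-\log\det V+\log\det P\big)=\KL(\N_{P^{-1}}\,\|\,\N_{V^{-1}}).
\end{equation}
The Hessian of $F$ at $P$ is the form $X\mapsto\frac12\|P^{-1/2}XP^{-1/2}\|^2$. Hence, if $V$ and $P$ have all their eigenvalues in $[(1+\Lambda)^{-1},1+\Lambda]$, then
\begin{equation}\label{eq:equiv}
\dtv(\N_{P^{-1}},\N_{V^{-1}})^2\le B(V,P)\asymp\|V-P\|^2\asymp\|V^{-1}-P^{-1}\|^2 ,
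\end{equation}
where the first step is Pinsker's inequality. Applying $\phi$ cannot increase total variation distance.

\begin{fact}[{\cite[Theorem 8]{CW01}}]\label{fact:cw}
For a nonzero polynomial $f$ of degree at most two and $s>0$, we have $\N_\Sigma(|f|\le s\|f\|_{L^2(\N_\Sigma)})=O(\sqrt s)$. Consequently, there is an absolute $c_0>0$ such that every measure $\nu\le\N_\Sigma$ of total mass at least $\omega$ satisfies
\[
\nu\big(|f|\ge c_0\,\omega^2\|f\|_{L^2(\N_\Sigma)}\big)\ge\omega/2 .
\]
\end{fact}

\begin{fact}[{\cite[Lemma 2.6]{Tsy09}}]\label{fact:bh}
Probability densities $f,g$ satisfy $\int\min(f,g)\ge\frac12e^{-\KL(f\|g)}$.
\end{fact}

\section{Technical Overview}
\subsection{Discriminator Design}

We work in dimension $k$. For $\theta=(A,b)$ with $A$ symmetric, put
\[
\psi(x)=(xx^T-I,\,1),\qquad h_\theta(x)=\langle\theta,\psi(x)\rangle,\qquad D_\theta(\phi(x))=\sigma\big(\one_T(x)h_\theta(x)\big).
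\]
By invertibility, $D_\theta$ can be evaluated from $\phi(x)$. These are the Discriminators of \cite{KLT20}, with the bias written as $b-\tr A$. The centering matters for the dynamics: without it, the second moment matrix of the features has a condition number that grows with $k$.

If the Generator has covariance $\Sigma=WW^T$, the optimal logit $\log(\rho_{\Sigma_*}/\rho_\Sigma)$ equals $h_{\theta_*}$ for
\begin{equation}\label{eq:best}
\theta_*=\theta_*(\Sigma)=\big(\tfrac12(P-P_*),\ F(P)-F(P_*)\big).
\end{equation}
Given a real sample $\phi(x)$ and a generated sample $\phi(y)$ with $y=Wz$, the loss is $\ell=\log D_\theta(\phi(x))+\log(1-D_\theta(\phi(y)))$. Backpropagation, which treats the gate $\one_T$ as a constant, gives
\begin{align}
\nabla_\theta\ell&=H(x,y):=\one_T(x)\sigma(-h_\theta(x))\psi(x)-\one_T(y)\sigma(h_\theta(y))\psi(y),\label{eq:H}\\
\nabla_W\ell&=-2K(y)W^{-T},\quad\text{where}\quad K(y):=\one_T(y)\sigma(h_\theta(y))\,Ayy^T.\label{eq:K}
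\end{align}

For a level $R\ge1$, the projection sets are
\[
\Q_G=\{P\succ0:F(P)\le R\},\qquad \Q_D=\{\theta:\|\theta\|\le2\Lambda^2\}.
\]
The Generator is kept feasible by shrinking its covariance towards $I$. Given $\wt W$, let $s\in[0,1)$ be the least number such that $\Sigma_s=(1-s)\wt W\wt W^T+sI$ has an inverse in $\Q_G$. Set $\shrink(\wt W)=\wt W$ if $s=0$, and $\shrink(\wt W)=\Sigma_s^{1/2}$ otherwise. This takes one eigendecomposition and a monotone search over $s$.

In both algorithms, the step sizes $\eta_t$, the batch sizes $m_t$, the number of steps $n$ and the ratio $\tau$ are those of Lemma~\ref{lem:sgda}. The ratio $\tau$ depends on neither $d$ nor $\eps$.

\begin{algorithm}[ht]
\caption{Simultaneous SGDA on the standard GAN}\label{alg:one}
\begin{algorithmic}[1]
\State Set $R=1+\log(1/\alpha)$, $\Lambda=e^{6R}$ and $n_0=\Lambda^{O(1)}d^2$.
\State Draw samples until $n_0$ of them are inverted (abort after $1000n_0/\alpha$ draws). Write the empirical second moment matrix of the inverses as $CC^T$, with $C\in\R^{d\times k}$ of rank $k$.
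\State Replace $\phi$ by $x\mapsto\phi(Cx)$ and $T$ by $\{x:Cx\in T\}$. Set $W=I_k$ and $\theta=0$.
\For{$t=0,\dots,n-1$}
\State Draw $m_t$ real and $m_t$ generated samples. Let $\wh H,\wh K$ be the averages of $H,K$.
\State $\theta\gets\proj_{\Q_D}(\theta+\tau\eta_t\wh H)$ \ and \ $W\gets\shrink(W+2\eta_t\wh KW^{-T})$.
\EndFor
\State \Return $\wh W=CW$.
\end{algorithmic}
\end{algorithm}

For pairwise invertible networks we use one such Discriminator for each pair $J$, with $k=2$, gate $T_J$ and parameters $\theta_J$, and we add up the losses. Up to scaling, this is the game \eqref{eq:game} against a Discriminator that inspects a uniformly random pair.

Let $\Sigma_J$ be the principal $2\times2$ submatrix of $\Sigma$. To first order, the map $y_J\mapsto(I+\frac12\Delta\Sigma_J^{-1})y_J$ changes $\Sigma_J$ by the symmetric matrix $\Delta$ and changes the loss of pair $J$ by $-\langle\Delta,K_J(y_J)\Sigma_J^{-1}\rangle$. So $-\sym(K_J(y_J)\Sigma_J^{-1})$ is the backpropagated gradient with respect to $\Sigma_J$. The Generator follows these gradients and reconciles the pairs by a convex least-squares projection.

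\begin{algorithm}[ht]
\caption{Simultaneous SGDA with a pairwise Discriminator}\label{alg:two}
\begin{algorithmic}[1]
\State Set $\Lambda=2\kappa^2/\alpha$, $\Sigma=I_d$, and $\theta_J=0$ for every pair $J$.
\For{$t=0,\dots,n-1$}
\State Draw $m_t$ real samples and $m_t$ samples of $p(\Sigma^{1/2},\phi)$. Form $\wh H_J,\wh K_J$ for all $J$.
\State $\theta_J\gets\proj_{\Q_D}(\theta_J+\tau\eta_t\wh H_J)$ for all $J$.
\State $\displaystyle\Sigma\gets\argmin_{\kappa^{-1}I\preceq\Sigma'\preceq\kappa I}\ \sum_J\big\|\Sigma'_J-\Sigma_J-\eta_t\sym(\wh K_J\Sigma_J^{-1})\big\|^2$.
\EndFor
\State \Return $\wh W=\Sigma^{1/2}$.
\end{algorithmic}
\end{algorithm}

\subsection{Roadmap of the Proof}

The analysis of \cite{KLT20} looks for stationary points of the population loss, maximized over the Discriminator. It identifies the mean of \eqref{eq:K} with the gradient of that loss. In general the two differ, because the event $\{Wz\in T\}$ moves with $W$. For example, when $A=0$ the expression \eqref{eq:K} vanishes, whereas the population loss is $\N_\Sigma(T)\log(2\sigma(-b))$ plus a term free of $W$. We therefore study the mean updates directly, and we rely on no lemma of \cite{KLT20}.

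We first show that on the projection set the real and generated densities overlap substantially inside $T$ (Lemma~\ref{lem:overlap}). This overlap drives both players. It makes the Discriminator's mean update point towards its best response (Lemma~\ref{lem:disc}). It also makes the Generator's mean update point towards the target, up to the Discriminator's error (Lemma~\ref{lem:gen}).

The statement for the Generator holds in two systems of coordinates. Precision coordinates suit Algorithm~\ref{alg:one}, because a gradient step on $W$ acts on $P$ like a step of mirror descent (Lemma~\ref{lem:mirror}). Covariance coordinates suit Algorithm~\ref{alg:two}, because taking a marginal is linear in $\Sigma$, so the inequalities for different pairs can be added. A single potential function then controls both players (Lemma~\ref{lem:sgda}).

\section{Convergence of GANs}

Call a triple $(\Sigma,\Sigma_*,T)$ in dimension $k$ \emph{admissible} if $\Sigma$ and $\Sigma_*$ are regular and
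\[
\int_T\min(\rho_\Sigma,\rho_{\Sigma_*})\ge1/\Lambda .
\]
For such a triple, let $\nu$ be the measure with density $\one_T\,\rho_\Sigma\rho_{\Sigma_*}/(\rho_\Sigma+\rho_{\Sigma_*})$. Then $\nu\le\N_\Sigma$ and $\nu$ has mass at least $1/(2\Lambda)$, so Fact~\ref{fact:cw} applies to it.

\subsection{Projection Set}

In the analysis of Algorithm~\ref{alg:one}, $\Sigma_*$ and $T$ refer to the coordinates chosen in line 3. The next lemma is proved in Appendix~\ref{app:proj}.

\begin{lemma}[Overlap]\label{lem:overlap}
With probability at least $0.998$, Algorithm~\ref{alg:one} does not abort, the range of $C$ is that of $W_*$, we have $P_*\in\Q_G$, and $(P^{-1},\Sigma_*,T)$ is admissible for every $P\in\Q_G$.
\end{lemma}

We record two properties of regular matrices. For regular $P$ we have $\|\nabla F(P)\|\le\Lambda/2$. By convexity, $|F(P)-F(P')|\le\frac\Lambda2\|P-P'\|$ for regular $P,P'$. Thus, for regular $\Sigma,\Sigma',\Sigma_*$, formula \eqref{eq:best} gives
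\begin{equation}\label{eq:lip}
\|\theta_*(\Sigma)-\theta_*(\Sigma')\|\le\Lambda\|P-P'\|\qquad\text{and}\qquad\theta_*(\Sigma)\in\Q_D .
\end{equation}
The second claim follows from the first, since $\theta_*(\Sigma_*)=0$. Also, for regular $\Sigma$ and every $\theta$,
\begin{equation}\label{eq:norm}
\|h_\theta\|^2_{L^2(\N_\Sigma)}=2\|\Sigma^{1/2}A\Sigma^{1/2}\|^2+\big(b+\langle A,\Sigma-I\rangle\big)^2\asymp\|\theta\|^2 .
\end{equation}

\begin{remark}\label{rem:nopre}
Suppose, as in \cite{KLT20}, that $\|\Sigma_*-I\|,\|P_*-I\|\le c$. Then one may skip line 2 and take $C=I$, $R=1+c^2/2$ and a suitable $\Lambda=O_{c,\alpha}(1)$. The conclusions of Lemma~\ref{lem:overlap} then hold deterministically (Appendix~\ref{app:proj}). So Theorem~\ref{thm:main} holds from the initialization $W=I$ with $O_{c,\alpha}(d^2/\eps^2)$ samples and updates.
\end{remark}

\subsection{Training the Discriminator}

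The curvature of the logistic loss can be exponentially small in $\Lambda$ on $\Q_D$. What we need is only the correlation of the gradient with the direction to the best response, and this is polynomially large. The proof is in Appendix~\ref{app:disc}.

\begin{lemma}[Discriminator drift]\label{lem:disc}
Let $(\Sigma,\Sigma_*,T)$ be admissible, $\theta\in\Q_D$ and $\xi=\|\theta-\theta_*(\Sigma)\|$. For $x\sim\N_{\Sigma_*}$ and $y\sim\N_\Sigma$, the mean $\bar H=\E H(x,y)$ satisfies
\[
\langle\bar H,\theta_*(\Sigma)-\theta\rangle\gtrsim\xi^2,\qquad\|\bar H\|\lesssim\xi,\qquad\E\|H(x,y)\|^2\lesssim k^2 .
\]
\end{lemma}

\subsection{Training the Generator}

The following lemma is the main structural fact. It makes no assumption on the shape of $T$.

\begin{lemma}[Generator drift]\label{lem:gen}
In the setting of Lemma~\ref{lem:disc}, let $\bar K=\E K(y)$. Let $(u,u_*,G)$ be either
\[
\big(P,\ P_*,\ -2\sym\bar K\big)\qquad\text{or}\qquad\big(\Sigma,\ \Sigma_*,\ \sym(\bar KP)\big),
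\]
and put $\delta=\|u-u_*\|$. Then
\[
\langle G,u_*-u\rangle\ge\Lambda^{-O(1)}\delta^2-\Lambda^{O(1)}\xi\delta,\qquad\|G\|\lesssim\|\bar K\|\lesssim\delta+\xi,\qquad\E\|K(y)\|^2\lesssim k^2 .
\]
\end{lemma}

\begin{proof}
We have $\bar K=AM$, where $M=\E[\one_T(y)\sigma(h_\theta(y))yy^T]$ satisfies $0\preceq M\preceq\Sigma$. Let $A_*=\frac12(P-P_*)$ and $M_*$ be the values of $A$ and $M$ at $\theta_*=\theta_*(\Sigma)$.

Since $\sigma(h_{\theta_*})=\rho_{\Sigma_*}/(\rho_\Sigma+\rho_{\Sigma_*})$, we have $M_*=\int yy^T\,d\nu$. For a unit vector $v$, Fact~\ref{fact:cw} applied to $(v^Ty)^2$ gives $v^TM_*v\gtrsim1$. Since $\sigma$ is Lipschitz, Cauchy--Schwarz and \eqref{eq:norm} give
\[
|v^T(M-M_*)v|\le\E\big[|h_{\theta-\theta_*}(y)|\,(v^Ty)^2\big]\lesssim\xi .
\]
Therefore
\begin{equation}\label{eq:Klip}
\|\bar K-A_*M_*\|\le\|A-A_*\|\,\|M\|_{\rm op}+\|A_*\|\,\|M-M_*\|_{\rm op}\lesssim\xi .
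\end{equation}
By \eqref{eq:equiv} we have $\|A_*M_*\|\lesssim\delta$ in both cases, which proves the second claim. The third follows from $\|K(y)\|\le\|A\|\,\|y\|^2$.

By \eqref{eq:Klip}, it suffices to prove the first claim for $\theta=\theta_*$. In precision coordinates,
\[
\langle G,P_*-P\rangle=\tr\big((P_*-P)M_*(P_*-P)\big)\gtrsim\|P_*-P\|^2 .
\]
In covariance coordinates, put $\Delta=\Sigma_*-\Sigma$. Then $A_*=\frac12P_*\Delta P$, and so
\[
\langle G,\Delta\rangle=\tfrac12\tr\big(P_*\Delta PM_*P\Delta\big)=\tfrac12\big\|M_*^{1/2}P\Delta P_*^{1/2}\big\|^2\gtrsim\|\Delta\|^2.\qedhere
\]
\end{proof}

The next two lemmas are proved in Appendix~\ref{app:gen}. The first says that the update of $W$ in Algorithm~\ref{alg:one} obeys the usual inequality of mirror descent.

\begin{lemma}[Weight updates]\label{lem:mirror}
Suppose every matrix in $\Q_G$ is regular, and let $P=(WW^T)^{-1}\in\Q_G$. For any $k\times k$ matrix $\wh K$ and any $\eta>0$, let $W_+=\shrink(W+2\eta\wh KW^{-T})$ and $P_+=(W_+W_+^T)^{-1}$. Then for every $V\in\Q_G$,
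\[
B(V,P_+)\le B(V,P)+2\eta\langle\wh K,V-P\rangle+\Lambda^{O(1)}\eta^2\|\wh K\|^2 .
\]
\end{lemma}

\begin{lemma}[Simultaneous SGDA]\label{lem:sgda}
Let $L\ge2$. Let $\mathcal U,\Theta$ be compact convex subsets of Euclidean spaces, $u_*\in\mathcal U$, and let $\theta_*:\mathcal U\to\Theta$ be $L$-Lipschitz. Let $\mathcal B(v,u)$ be convex in $v$, with $\|v-u\|^2/L\le\mathcal B(v,u)\le L\|v-u\|^2$ on $\mathcal U\times\mathcal U$.

Consider an adapted process $(u_t,\theta_t)\in\mathcal U\times\Theta$ with $\theta_{t+1}=\proj_\Theta(\theta_t+\tau\eta_t\wh H_t)$, where $\tau=129L^{10}$. Write $\E_t$ for expectation given the past, and
\[
\delta_t=\|u_t-u_*\|,\qquad\xi_t=\|\theta_t-\theta_*(u_t)\|,\qquad S_t=d^2/m_t+\delta_t^2+\xi_t^2 .
\]
Assume that $1\le m_0\le d^2$, that $\delta_0^2+\xi_0^2\le Ld^2/m_0$, and that the following hold for all $t$.
\begin{enumerate}
\item[(D)] The mean $\bar H_t=\E_t\wh H_t$ satisfies $\langle\bar H_t,\theta_*(u_t)-\theta_t\rangle\ge\xi_t^2/L$ and $\|\bar H_t\|\le L\xi_t$. Moreover, $\E_t\|\wh H_t\|^2\le LS_t$.
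\item[(G)] There is $G_t$, determined by the past, with $\langle G_t,u_*-u_t\rangle\ge\delta_t^2/L-L\xi_t\delta_t$ and $\|G_t\|\le L(\delta_t+\xi_t)$, such that every $v\in\mathcal U$ determined by the past satisfies
\[
\E_t\mathcal B(v,u_{t+1})\le\mathcal B(v,u_t)-\eta_t\langle G_t,v-u_t\rangle+L\eta_t^2S_t .
\]
\end{enumerate}
Put $\mu=1/(80L^8)$ and $\bar\eta=\mu/\tau^2$, and let $\eps\in(0,1)$. Each of the following schedules achieves $\E\delta_n^2\le\eps^2$ with $\sum_{t<n}m_t\le L^{O(1)}d^2/\eps^2$:
\begin{enumerate}
\item[(i)] $m_t=1$ and $\eta_t=2/(\mu(t+t_0))$, where $t_0=2/(\mu\bar\eta)$, for some $n\le L^{O(1)}d^2/\eps^2$;
\item[(ii)] $m_t=\lceil m_0(1-\mu\bar\eta/2)^{-t}\rceil$ and $\eta_t=\bar\eta$, for some $n\le L^{O(1)}\log(2d^2/(m_0\eps^2))$.
\end{enumerate}
In both cases $n$ depends only on $L,d,m_0$ and $\eps$.
\end{lemma}

\subsubsection{Proof of Theorem \ref{thm:main}}

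Condition on the event of Lemma~\ref{lem:overlap}. We apply Lemma~\ref{lem:sgda} with
\[
\mathcal U=\Q_G,\quad u_t=(W_tW_t^T)^{-1},\quad u_*=P_*,\quad\Theta=\Q_D,\quad\mathcal B=B,\quad L=\Lambda^{O(1)},
\]
and with the best response \eqref{eq:best}, viewed as a function of $P$. The requirements on $\mathcal B$ and $\theta_*$ follow from \eqref{eq:equiv} and \eqref{eq:lip}.

The average of $m$ independent copies of a random vector $X$ has second moment at most $\|\E X\|^2+\E\|X\|^2/m$. So (D) follows from Lemma~\ref{lem:disc}, and Lemma~\ref{lem:gen} gives $\E_t\|\wh K\|^2\lesssim S_t$. Condition (G), with $G_t=-2\sym\E_t\wh K$, now follows from Lemma~\ref{lem:mirror} and the precision case of Lemma~\ref{lem:gen}. Finally $\delta_0^2+\xi_0^2\lesssim1$, so we may use schedule (i), or schedule (ii) with $m_0=d^2$.

Run the schedule with accuracy $\eps/\Lambda^{O(1)}$. By \eqref{eq:equiv} and Markov's inequality, the final Gaussian is within distance $\eps$ of $\N_{\Sigma_*}$ with probability at least $0.995$. Applying $x\mapsto\phi(Cx)$ gives $\dtv(p(\wh W,\phi),p(W_*,\phi))\le\eps$ in the original coordinates. The total failure probability is below $1\%$. Since $\Lambda=(e/\alpha)^6$ and line 2 uses $\Lambda^{O(1)}d^2$ samples, the stated bounds follow. \qed

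\subsubsection{Proof of Theorem \ref{thm:pair}}

Suppose $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. Every $\Sigma_J$ obeys the same bounds, so it is regular, and
\[
\rho_{\Sigma_J}(x)\ge\frac1{2\pi\kappa}e^{-\kappa\|x\|^2/2}=\kappa^{-2}\rho_{I_2/\kappa}(x).
\]
The same holds for $\Sigma_*$. Hence $(\Sigma_J,(\Sigma_*)_J,T_J)$ has overlap at least $\alpha/\kappa^2$ and is admissible.

Represent $\Sigma$ by the tuple $u=(\Sigma_J)_J$, with $\|u\|^2=\sum_J\|\Sigma_J\|^2$. Let $\mathcal U$ be the set of tuples that arise from $\kappa^{-1}I\preceq\Sigma\preceq\kappa I$. It is compact and convex, and it contains the tuple $u_*$ of $\Sigma_*$. Let $\Theta$ be the product of the balls $\Q_D$, and let $\theta_*(u)$ be the tuple of best responses. By \eqref{eq:equiv} and \eqref{eq:lip}, this map takes values in $\Theta$ and is $\Lambda^{O(1)}$-Lipschitz.

The Generator's update is $u_{t+1}=\proj_{\mathcal U}(u_t+\eta_t\wh G)$, where $\wh G=(\sym(\wh K_J\Sigma_J^{-1}))_J$. With $\mathcal B(v,u)=\frac12\|v-u\|^2$, every $v\in\mathcal U$ therefore satisfies
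\[
\mathcal B(v,u_{t+1})\le\mathcal B(v,u_t)-\eta_t\langle\wh G,v-u_t\rangle+\tfrac12\eta_t^2\|\wh G\|^2 .
\]
Apply Lemma~\ref{lem:disc} and the covariance case of Lemma~\ref{lem:gen} to each pair, with $k=2$. Sum over the $\binom d2$ pairs, using $\sum_J\xi_J\delta_J\le\xi_t\delta_t$. This gives (D) and (G) with $G_t=\E_t\wh G$ and $L=\Lambda^{O(1)}$. It does not matter that the pairs share samples, because each squared norm is a sum over pairs.

We have $\delta_0^2+\xi_0^2\lesssim d^2$, so Lemma~\ref{lem:sgda} applies with $m_0=1$. Every entry of $\Sigma$ belongs to some pair, so $\|\Sigma-\Sigma_*\|\le\|u-u_*\|$. We conclude by \eqref{eq:equiv} and Markov's inequality as before. \qed

\appendix

\section{Projection Set}\label{app:proj}

We first check that, for $R\ge1$ and $\Lambda\ge e^{6R}$, every $P\in\Q_G$ is regular. Let $f(\lambda)=\lambda-1-\log\lambda\ge0$. The eigenvalues of $P$ satisfy $\sum_if(\lambda_i)\le2R$. Since $f(\lambda)\ge-1-\log\lambda$ and $f(\lambda)\ge\lambda/2-1$, they lie in $[e^{-2R-1},4R+2]$. On this interval $f''\ge(4R+2)^{-2}$. Hence
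\[
\|P-I\|\le2\sqrt R\,(4R+2),\qquad\|P^{-1}-I\|\le e^{2R+1}\cdot2\sqrt R\,(4R+2)\le e^{6R}.
\]

Let $\pi$ be $\N_{\Sigma_*}$ conditioned on $T$, and use the same letter for its density on the range of $\Sigma_*$. Then $\alpha\pi\le\one_T\rho_{\Sigma_*}$ and $\KL(\pi\|\N_{\Sigma_*})\le\log(1/\alpha)$. By Fact~\ref{fact:bh},
\begin{equation}\label{eq:ov}
\int_T\min(\rho_\Sigma,\rho_{\Sigma_*})\ge\alpha\int\min(\rho_\Sigma,\pi)\ge\frac\alpha2\,e^{-\KL(\pi\|\N_\Sigma)} .
\end{equation}

\subsection{Proof of Lemma \ref{lem:overlap}}

The expected number of draws needed in line 2 is at most $n_0/\alpha$, so the algorithm aborts with probability at most $0.001$. We may therefore analyze it without the cap. The inverted samples are then independent with law $\pi$. This law has a density on the range of $W_*$, so almost surely $n_0\ge d$ samples span that range. We identify the range with $\R^k$; the case $k=0$ is trivial.

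In any linear coordinates on $\R^k$, let $\Sigma_\pi=\E_\pi xx^T$. Integrating $\log(\rho_I/\rho_{P^{-1}})$ against $\pi$ gives
\begin{equation}\label{eq:pyth}
\KL(\pi\|\N_{P^{-1}})=\KL(\pi\|\N_I)+F(P)+\tfrac12\langle P-I,\Sigma_\pi-I\rangle .
\end{equation}

First choose coordinates in which $\Sigma_\pi=I$. Taking $P=P_*$ in \eqref{eq:pyth} shows that $F(P_*)\le\log(1/\alpha)=R-1$, so $P_*$ is regular. The empirical second moment matrix $\wh\Sigma$ satisfies
\[
\E\|\wh\Sigma-I\|^2\le\frac{\E_\pi\|x\|^4}{n_0}\le\frac{3(1+\Lambda)^2d^2}{\alpha n_0}.
\]
For a suitable $n_0=\Lambda^{O(1)}d^2$, we thus have $\|\wh\Sigma-I\|\le1/(4\Lambda)$ with probability at least $0.999$. Assume that this happens.

Up to a rotation, the algorithm's coordinates are obtained by applying $\wh\Sigma^{-1/2}$. This replaces $\Sigma_\pi$ by $\wh\Sigma^{-1}$ and $P_*$ by $\wh\Sigma^{1/2}P_*\wh\Sigma^{1/2}$. So in the algorithm's coordinates
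\[
\|\Sigma_\pi-I\|\le\frac1{2\Lambda},\qquad\|P_*-I\|\le\|\wh\Sigma\|_{\rm op}\Lambda+\|\wh\Sigma-I\|\le2\Lambda .
\]
Now \eqref{eq:pyth} at $P=P_*$ gives $\KL(\pi\|\N_I)+F(P_*)\le R-\frac12$. Both terms are nonnegative, and so $P_*\in\Q_G$. For any $P\in\Q_G$, another use of \eqref{eq:pyth} gives
\[
\KL(\pi\|\N_{P^{-1}})\le(R-\tfrac12)+R+\tfrac14\le2R .
\]
By \eqref{eq:ov}, the overlap is at least $\alpha e^{-2R}/2\ge1/\Lambda$. \qed

\subsection{Proof of Remark \ref{rem:nopre}}

By convexity, $F(P_*)\le\langle\nabla F(P_*),P_*-I\rangle\le c^2/2$, so $P_*\in\Q_G$. For $P\in\Q_G$, we use \eqref{eq:lip} and \eqref{eq:norm} with $e^{6R}$ in place of $\Lambda$ and obtain
\[
\KL(\pi\|\N_\Sigma)=\KL(\pi\|\N_{\Sigma_*})+\E_\pi h_{\theta_*(\Sigma)}\le\log\tfrac1\alpha+\alpha^{-1/2}\|h_{\theta_*(\Sigma)}\|_{L^2(\N_{\Sigma_*})}=O_{c,\alpha}(1).
\]
By \eqref{eq:ov}, all the triples are admissible for some $\Lambda=O_{c,\alpha}(1)$ with $\Lambda\ge e^{6R}$. \qed

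\section{Training the Discriminator}\label{app:disc}
\subsection{Proof of Lemma \ref{lem:disc}}

Write $\theta_*=\theta_*(\Sigma)$, $h_*=h_{\theta_*}$ and $g=h_*-h_\theta=h_{\theta_*-\theta}$. Since $\rho_{\Sigma_*}=(\rho_\Sigma+\rho_{\Sigma_*})\sigma(h_*)$, formula \eqref{eq:H} gives
\[
\bar H=\int_T(\rho_\Sigma+\rho_{\Sigma_*})\big(\sigma(h_*)-\sigma(h_\theta)\big)\psi .
\]
For a unit vector $\vartheta$, Cauchy--Schwarz and \eqref{eq:norm} give $|\langle\bar H,\vartheta\rangle|\le\int(\rho_\Sigma+\rho_{\Sigma_*})|g|\,|h_\vartheta|\lesssim\xi$. This is the second claim. The third follows from $\|\psi(x)\|^2\le\|x\|^4+k+1$.

For the first claim, note that $|(\log\sigma')'|\le1$. Thus $\sigma'(a+s)\ge\sigma'(a)e^{-|s|}$, and integrating yields
\[
|\sigma(a+s)-\sigma(a)|\ge\sigma'(a)(1-e^{-|s|})\ge\tfrac12\sigma'(a)\min(1,|s|).
\]
The function $\one_T(\rho_\Sigma+\rho_{\Sigma_*})\sigma'(h_*)$ is exactly the density of $\nu$. Since $\sigma(h_*)-\sigma(h_\theta)$ has the sign of $g$, we get
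\[
\langle\bar H,\theta_*-\theta\rangle\ge\frac12\int|g|\min(1,|g|)\,d\nu .
\]
By Fact~\ref{fact:cw} and \eqref{eq:norm}, we have $|g|\gtrsim\xi$ on a set of $\nu$-measure at least $1/(4\Lambda)$. So the integral is $\gtrsim\xi\min(1,\xi)$. This is $\gtrsim\xi^2$, because $\xi\le4\Lambda^2$. \qed

\section{Training the Generator}\label{app:gen}
\subsection{Proof of Lemma \ref{lem:mirror}}

Write $\wt W=W+2\eta\wh KW^{-T}=W(I+E)$, where $E=2\eta W^{-1}\wh KW^{-T}$. Note that $\|E\|\asymp\eta\|\wh K\|$.

Suppose first that $\|E\|>1/2$, so that $\eta\|\wh K\|\gtrsim1$. The matrices $V,P,P_+$ are regular. Hence $B(V,P_+)\lesssim1$ and $|\eta\langle\wh K,V-P\rangle|\lesssim\eta\|\wh K\|$. Both quantities are $\lesssim\eta^2\|\wh K\|^2$, and the claim follows.

Now let $\|E\|\le1/2$. Then $\wt P=(\wt W\wt W^T)^{-1}$ exists, and
\begin{equation}\label{eq:logdet}
|\log\det(I+E)-\tr E|\le\sum_{j\ge2}\|E\|^j/j\le\|E\|^2 .
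\end{equation}
We have $WEW^T=2\eta\wh K$ and $\tr E=2\eta\langle\wh K,P\rangle$. So \eqref{eq:B} gives
\begin{align*}
B(V,\wt P)-B(V,P)&=\langle V,WEW^T\rangle+\tfrac12\langle V,WEE^TW^T\rangle-\log\det(I+E)\\
&\le2\eta\langle\wh K,V-P\rangle+\Lambda^{O(1)}\eta^2\|\wh K\|^2 .
\end{align*}

It remains to show that $B(V,P_+)\le B(V,\wt P)$. This holds because shrinking is the Bregman projection onto $\Q_G$, as we now verify. If $s=0$, then $P_+=\wt P$. Otherwise $F(P_+)=R$ by the minimality of $s$, and $\nabla F(P_+)=\frac12(I-\Sigma_s)=(1-s)\nabla F(\wt P)$. The definition of $B$ and the convexity of $F$ give
\begin{align*}
B(V,\wt P)-B(V,P_+)-B(P_+,\wt P)&=\langle\nabla F(P_+)-\nabla F(\wt P),V-P_+\rangle\\
&=-\frac s{1-s}\langle\nabla F(P_+),V-P_+\rangle\ge\frac s{1-s}\big(R-F(V)\big)\ge0 .
\end{align*}
Since $B(P_+,\wt P)\ge0$, the proof is complete. \qed

\subsection{Proof of Lemma \ref{lem:sgda}}

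The noise in the Generator's update makes the best response $\theta_*(u_t)$ fluctuate. We therefore compare the Discriminator with the best response to a moving average of past Generators. Put $\beta_t=\tau\eta_t$. In both schedules $\eta_t\le\bar\eta$, so $\beta_t\le1$. Define, for the analysis only,
\[
w_0=u_0,\qquad w_{t+1}=(1-\beta_t)w_t+\beta_tu_t\in\mathcal U .
\]
The point $w_{t+1}$ is known before the samples of step $t$ are drawn. Let
\[
r_t=\|w_t-u_t\|,\quad X_t=\mathcal B(u_*,u_t),\quad Y_t=\mathcal B(w_t,u_t),\quad Z_t=\|\theta_t-\theta_*(w_t)\|^2 .
\]
We bound the change of $X,Y,Z$ in one step. We drop the index $t$ and write $+$ for $t+1$.

\paragraph{Distance to the target.} Condition (G) with $v=u_*$, together with $L\xi\delta\le\delta^2/(2L)+L^3\xi^2/2$, gives
\begin{equation}\label{eq:X}
\E_tX_+\le X-\frac{\eta}{2L}\delta^2+\frac{L^3}2\eta\xi^2+L\eta^2S .
\end{equation}

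\paragraph{Distance to the average.} By convexity, $\mathcal B(w_+,u)\le(1-\beta)Y\le Y-\beta r^2/L$. Also $\|w_+-u\|\le r$. So (G) with $v=w_+$ gives
\begin{equation}\label{eq:Y}
\E_tY_+\le Y-\frac\beta Lr^2+L\eta(\delta+\xi)r+L\eta^2S .
\end{equation}

\paragraph{Error of the Discriminator.} Since $\theta_*(w_+)\in\Theta$ and projections are nonexpansive,
\[
\E_tZ_+\le\|\theta-\theta_*(w_+)\|^2+2\beta\langle\bar H,\theta-\theta_*(w_+)\rangle+L\beta^2S .
\]
We have $\|w_+-w\|=\beta r$ and $\sqrt Z\le\xi+Lr$. Hence the first term is at most
\[
(\sqrt Z+L\beta r)^2\le Z+2L\beta\xi r+3L^2\beta r^2 .
\]
By (D) and $\|\theta_*(u)-\theta_*(w_+)\|\le Lr$, the second term is at most $-2\beta\xi^2/L+2L^2\beta\xi r$. Using $4L^2\xi r\le\xi^2/L+4L^5r^2$, we obtain
\begin{equation}\label{eq:Z}
\E_tZ_+\le Z-\frac\beta L\xi^2+7L^5\beta r^2+L\beta^2S .
\end{equation}

\paragraph{The potential.} Let $\Phi=X+8L^6Y+Z$ and $\Gamma=10L^7\tau^2$. Combine \eqref{eq:X}--\eqref{eq:Z}, and use $8L^7(\delta+\xi)r\le(\delta^2+\xi^2)/(4L)+128L^{15}r^2$. This gives
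\[
\E_t\Phi_+\le\Phi-\frac\eta{4L}\delta^2-\eta\Big(\frac\tau L-L^3\Big)\xi^2-\eta\big(L^5\tau-128L^{15}\big)r^2+\Gamma\eta^2S .
\]
For $\tau=129L^{10}$, both brackets are at least $1$. Moreover $\Gamma\eta\le\Gamma\bar\eta=1/(8L)$. Therefore
\[
\E_t\Phi_+\le\Phi-\frac\eta{8L}(\delta^2+\xi^2+r^2)+\Gamma\eta^2\frac{d^2}m .
\]
Finally, $\Phi\le L\delta^2+8L^7r^2+2\xi^2+2L^2r^2\le10L^7(\delta^2+\xi^2+r^2)$. We conclude that
\begin{equation}\label{eq:rec}
\E\Phi_{t+1}\le(1-\mu\eta_t)\E\Phi_t+\Gamma\eta_t^2d^2/m_t .
\end{equation}
Note also that $\delta_t^2\le L\Phi_t$ and $\Phi_0\le L^2d^2/m_0$.

\paragraph{The two schedules.} For (i), let $Q=d^2\max(t_0L^2,4\Gamma/\mu^2)$. Then $\E\Phi_t\le Q/(t+t_0)$ by induction. Indeed, with $j=t+t_0$, the right side of \eqref{eq:rec} is at most $(1-2/j)Q/j+Q/j^2\le Q/(j+1)$. Take $n=\lceil LQ/\eps^2\rceil$.

For (ii), let $a=1-\mu\bar\eta/2$ and $Q=(d^2/m_0)\max(L^2,2\Gamma\bar\eta/\mu)$. Then $\E\Phi_t\le Qa^t$ by induction, because the last term of \eqref{eq:rec} is at most $(\mu\bar\eta/2)Qa^t$. Let $n$ be the least integer with $LQa^n\le\eps^2$. It obeys the stated bound, and
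\[
\sum_{t<n}m_t\le\frac{2m_0a^{-(n-1)}}{1-a}\le\frac{2m_0LQ}{(1-a)\eps^2}\le L^{O(1)}\frac{d^2}{\eps^2}.
\]
This proves the lemma. \qed

\section{Proof of Theorem \ref{thm:lower}}

Let $N=\binom d2\ge21$. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Tsy09}, there are at least $2^{N/8}$ sign vectors of length $N$ with pairwise Hamming distance at least $N/8$. Fix $0<r\le\alpha/4$. Turn each sign vector into a symmetric matrix $E$ with zero diagonal and off-diagonal entries $\pm r/\sqrt{2N}$. Then $\|E\|=r$, and distinct matrices satisfy $\|E-E'\|\ge r/\sqrt2$. Let $p_E$ be the law of $\phi(x)$ when $x$ is centered Gaussian with precision $I-E$. Below, all expectations and $L^p$ norms are under $x\sim\N_I$.

\paragraph{Linearization.} Put $Y_E=x^TEx/2$, which has mean zero. The density of $\N_{(I-E)^{-1}}$ with respect to $\N_I$ is $g_E=e^{Y_E}/\E e^{Y_E}$. By Jensen's inequality and \eqref{eq:logdet},
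\[
1\le\E e^{Y_E}=\det(I-E)^{-1/2}\le e^{r^2/2}\le1+r^2 .
\]
The functions $e^{Y_E}-1-Y_E$ and $e^{Y_E}-g_E$ are nonnegative, and each has mean $\E e^{Y_E}-1$. Hence $\|g_E-1-Y_E\|_{L^1}\le2r^2$. Setting $\Delta=E-E'$ and $f=\E[x^T\Delta x\mid\phi(x)]$, we get
\begin{equation}\label{eq:sep}
\dtv(p_E,p_{E'})=\tfrac12\big\|\E[g_E-g_{E'}\mid\phi(x)]\big\|_{L^1}\ge\tfrac14\|f\|_{L^1}-2r^2 .
\end{equation}

\paragraph{Separation.} We claim that $\|f\|_{L^1}=\Omega_\alpha(\|\Delta\|)$. In case (a), $f=x^T\Delta x$ almost surely on $T$, so the claim follows from Fact~\ref{fact:cw}.

In case (b), independence of the coordinates gives $f=\sum_{i\ne j}\Delta_{ij}v_iv_j$, where the variables $v_i=\E[x_i\mid q(x_i)]$ are independent and centered. We have $v_i=x_i$ when $x_i\in T$, so $\E v_i^2=\Omega(\alpha^3)$ by Fact~\ref{fact:cw}. Thus $\|f\|_{L^2}=\sqrt2\,\|\Delta\|\E v_1^2=\Omega(\alpha^3\|\Delta\|)$. Jensen's inequality and Gaussian hypercontractivity give
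\[
\|f\|_{L^4}\le\|x^T\Delta x\|_{L^4}\le3\|x^T\Delta x\|_{L^2}=3\sqrt2\,\|\Delta\| .
\]
By H\"older's inequality, $\|f\|_{L^1}\ge\|f\|_{L^2}^3/\|f\|_{L^4}^2$, which proves the claim.

\paragraph{Conclusion.} By \eqref{eq:sep}, there is $\gamma>0$ depending only on $\alpha$ such that $\dtv(p_E,p_{E'})\ge\gamma r-2r^2$ for $E\ne E'$. Take $r=3\eps/\gamma$. When $\eps$ is small enough in terms of $\alpha$, we have $r\le\alpha/4$ and all these distances exceed $2\eps$. A successful learner therefore identifies a uniformly random $E$ with probability at least $2/3$.

By \eqref{eq:equiv} with $\Lambda=2$ and data processing, $\KL(p_E\|p_{E'})=O(r^2)$. If the learner uses $n$ samples, Fano's inequality gives
\[
O(nr^2)+\log2\ge\frac23\cdot\frac N8\log2 .
\]
Since $N\ge21$, it follows that $n=\Omega(d^2/r^2)=\Omega_\alpha(d^2/\eps^2)$. \qed

\end{document}
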